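# On the unitary integrals attached to quivers: exact formulae and a tame–wild dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral of Harish-Chandra–Itzykson–Zuber type is attached to every quiver, with a unitary matrix and a power of its determinant at each vertex, and a term $\mathrm{Tr}\,UAV^\dagger B^\dagger$ for each arrow. For extended Dynkin quivers, types $\tilde D$ and $\tilde E$ included, and regular dimension vectors, it is expressed through a determinant of rank one integrals. For a fixed connected quiver, evaluating it to a prescribed number of digits is shown to take polynomial time if the graph is Dynkin or extended Dynkin, and to be #P-hard in every other case.

## 1. Introduction and notations

### 1.1. Aim and plan of the paper

Whether a matrix model can be solved often depends on whether its angular variables can be integrated out. The basic tool is the formula of Harish-Chandra and of Itzykson and Zuber [1] for $\int DU\exp\mathrm{Tr}\,AUBU^\dagger$. It has an analogue for rectangular matrices [2]. Zinn-Justin and Zuber [3, sec. 3.2] observed that these are the first two members of a series of exactly calculable integrals, in which any number of unitary matrices are coupled along a cycle. We determine here which other patterns of couplings are exactly calculable.

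A pattern of couplings is a quiver $Q$, that is, a finite directed graph, possibly with loops and multiple arrows. The arrow $e$ goes from $se$ to $te$. Give each vertex $v$ a dimension $d_v\ge0$ and a weight $k_v\in\mathbb Z$, and each arrow two complex $d_{te}\times d_{se}$ matrices $A_e,B_e$, called the sources. The integral is

$$I_{d,k}(A,B)=\int\prod_v DU_v\,(\det U_v)^{-k_v}\ \exp\sum_e\mathrm{Tr}\,U_{te}A_eU_{se}^\dagger B_e^\dagger , \tag{1.1}$$

where $DU_v$ is the normalised Haar measure of $U(d_v)$. The weights are needed: if $Q$ has no oriented cycle and $k=0$, the integral equals $1$.

To give "calculable" a meaning that can be disproved, fix $Q$ and consider the following problem.

> $\mathrm{EVAL}(Q)$. Given $d$, $k$ and an integer $p$, all in unary, and sources with entries in $\mathbb Q(i)$ of modulus at most $p$, compute $I_{d,k}(A,B)$ to within $2^{-p}$.

**Theorem 1.** *Let $Q$ be a connected quiver.*

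*(a) If its underlying graph is a Dynkin diagram $A,D,E$ or an extended Dynkin diagram $\tilde A,\tilde D,\tilde E$, then $\mathrm{EVAL}(Q)$ is solved in deterministic polynomial time. If moreover $Q$ has no oriented cycle, the exact value is obtained.*

*(b) In all other cases $\mathrm{EVAL}(Q)$ is #P-hard under polynomial time Turing reductions.*

A single loop counts as $\tilde A_0$. The dividing line is the one between tame and wild quivers in representation theory [4]. Hardness would be immediate if the quiver could grow with the input. In (b) it is fixed, and may be as small as one vertex with two loops.

Two exact formulae accompany (a). Theorem 2 extends the determinant of [1] to all extended Dynkin quivers. Theorem 3 turns (1.1) into a Gaussian integral when $Q$ has no oriented cycle.

The determinantal formulae known to us [1,2,3,5] all concern graphs of type $\tilde A$. For extended Dynkin quivers, Etingof, Gan, Ginzburg and Oblomkov [6] constructed the Harish-Chandra homomorphism on invariant differential operators. The closest earlier computation outside type $\tilde A$ is Lőrincz's [7], who obtained the $b$-functions of semi-invariants for Dynkin quivers, and for extended Dynkin quivers when there is a dense orbit. Secs. 3.2 and 4.1 adapt his method.

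The rest of sec. 1 collects notations and standard facts. The determinant is derived in sec. 2, and two dualities in sec. 3. Part (a) of Theorem 1 is proved in sec. 4 and part (b) in sec. 5. Sec. 6 is a summary.

### 1.2. Notations

The collections $A=(A_e)$ form the space $\mathrm{Rep}(d)$ of representations of dimension $d$. It carries the scalar product $(A,B)=\sum_e\mathrm{Tr}A_eB_e^\dagger$ and the norm $|A|$. The group $GL(d)=\prod_v GL(d_v)$ and its subgroup $U(d)$ act by $(g\cdot A)_e=g_{te}A_eg_{se}^{-1}$. We write $|d|=\sum|d_v|$ and identify $k$ with the linear form $k\cdot\beta=\sum k_v\beta_v$. A function has *weight* $k$ if
$$f(g\cdot A)=\chi_k(g)f(A),\qquad \chi_k(g)=\prod_v(\det g_v)^{k_v}.$$

The symbol $\mathbb E$ denotes the average over independent standard complex Gaussian entries. The entire functions with $\mathbb E|f|^2<\infty$ form a Hilbert space with reproducing kernel $e^{(A,B)}$. Averaging against $\chi_k^{-1}$ projects onto the subspace $\mathcal F_{d,k}$ of weight $k$. Hence

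$$I_{d,k}(A,B)=\sum_j f_j(A)\overline{f_j(B)} \tag{1.2}$$

for any orthonormal basis of $\mathcal F_{d,k}$. In particular $I_{d,k}$ has weight $k$ in $A$, and vanishes unless $k\cdot d=0$. The change $U\to\bar U$ shows that (1.1) is unchanged if we reverse all arrows, transpose the sources and replace $k$ by $-k$. We call this *transposition*.

Put $G(n)=\prod_{j=0}^{n-1}j!$ and $\gamma(n,k)=G(n)G(k)/G(n+k)$. In the character expansion of the exponential only a rectangular diagram survives, and

$$\int_{U(n)}DU\,(\det U)^{-k}e^{\mathrm{Tr}\,UX}=\gamma(n,k)(\det X)^k,\qquad k\ge0. \tag{1.3}$$

For $k<0$ and $n\ge1$ the integral is zero.

The Euler form is $\langle\alpha,\beta\rangle=\sum_v\alpha_v\beta_v-\sum_e\alpha_{se}\beta_{te}$. For $V\in\mathrm{Rep}(\alpha)$ and $W\in\mathrm{Rep}(\beta)$, the linear map
$$\partial_{V,W}:(\phi_v)_v\mapsto(\phi_{te}V_e-W_e\phi_{se})_e$$
has kernel $\mathrm{Hom}(V,W)$, cokernel $\mathrm{Ext}(V,W)$ and index $\langle\alpha,\beta\rangle$. When the index is zero, Schofield's determinant [8] is
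$$c(V,W)=\det\partial_{V,W},$$
with the monomial bases ordered once and for all. It has weight $\langle\cdot,\beta\rangle$ in $V$ and weight $-\langle\alpha,\cdot\rangle$ in $W$.

We call $Q$ *acyclic* if it has no oriented cycle. The Euler form is then unimodular, so every weight is uniquely

$$k=-\langle\alpha,\cdot\rangle,\qquad\text{that is,}\qquad k_v=-\alpha_v+\sum_{te=v}\alpha_{se}, \tag{1.4}$$

with $\alpha$ an integer vector. Derksen and Weyman [9] proved that the polynomial semi-invariants of an acyclic quiver are spanned by the $c(V,\cdot)$. Thus, if all $d_v>0$, then $I_{d,k}=0$ unless $\alpha\ge0$.

### 1.3. Extended Dynkin quivers

Let $Q$ be extended Dynkin, and let $\delta$ be the smallest positive vector with $\langle\delta,\delta\rangle=0$. One has $\langle\delta,\beta\rangle=-\langle\beta,\delta\rangle$, and this number is the *defect* of $\beta$. A representation is *regular* if its indecomposable summands have defect zero. Its dimension vector is then called regular too. We use the following facts [4,10]. For an oriented cycle every representation is regular, and (E1)–(E3) follow from the Jordan form of the product around the cycle.

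**(E1)** The regular representations form an abelian category. It is a direct sum of subcategories, the *tubes*, with no Hom or Ext between distinct tubes. A subrepresentation of a regular representation has defect $\le0$, with equality only if it is regular. The regular simple objects of dimension $\delta$ fill a dense Zariski open subset of $\mathrm{Rep}(\delta)$, and each is the only simple object of its tube.

**(E2)** A regular vector is uniquely $N\delta+\tau$, where $N\geq0$ and $\tau$ is *reduced*: $\tau$ is regular and $\tau-\delta$ is not. The space $\mathrm{Rep}(\tau)$ has a dense orbit, that of a regular representation $T$ with $\mathrm{Ext}(T,T)=0$. Only finitely many indecomposables occur in these $T$, and none lies in the tube of a regular simple of dimension $\delta$.

**(E3)** There are polynomials $y_0,y_1$ on $\mathrm{Rep}(\delta)$, with rational coefficients, such that
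$$c(x,x')=y_0(x)y_1(x')-y_1(x)y_0(x').$$
Indeed, for acyclic $Q$ the space of weight $-\langle\delta,\cdot\rangle$ on $\mathrm{Rep}(\delta)$ has dimension two [10], and $c(x,x)=0$.

**(E4)** Let $Q$ be acyclic. Let $s_v$ be the reflection which replaces $\beta_v$ by $-\beta_v$ plus the sum of the neighbouring entries, counted with multiplicity. The Coxeter transformation $\Phi$ is the product of all the $s_v$, each $v$ being a sink once the arrows at the previous vertices have been reversed. It satisfies $\langle\alpha,\beta\rangle=-\langle\beta,\Phi\alpha\rangle$. For some $\nu\ge1$ and some integer $\kappa\neq0$,
$$\Phi^\nu\beta=\beta+\kappa\langle\delta,\beta\rangle\delta .$$
An indecomposable of nonzero defect has no self-extension. Its dimension is $\pm\Phi^j\rho_v$ for some $j$ and $v$, where $\langle\rho_v,\beta\rangle=\beta_v$. For a Dynkin quiver one has instead $1+\Phi+\dots+\Phi^{\nu-1}=0$ for some $\nu$.

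## 2. The exact expression of $I_{d,k}$ for extended Dynkin quivers

The role of diagonal matrices is played by the direct sums
$$a=a_1\oplus\dots\oplus a_N\oplus a_0,\qquad a_1,\dots,a_N\in\mathrm{Rep}(\delta),\quad a_0\in\mathrm{Rep}(\tau),$$
and that of the Vandermonde determinant by
$$\Delta(a)=\prod_{1\le i<j\le N}c(a_i,a_j)\ \prod_{i=1}^Nc(a_i,a_0).$$

**Theorem 2.** *Let $Q$ be extended Dynkin, with any orientation. Let $d=N\delta+\tau$ with $N\ge1$ and $\tau$ reduced, and let $k$ be any weight. For direct sums $a,b$ as above,*

$$\Delta(a)\overline{\Delta(b)}\;I_{d,k}(a,b)=C_d\;I_{\tau,k''}(a_0,b_0)\;\det\big(I_{\delta,k'}(a_i,b_j)\big)_{1\le i,j\le N}, \tag{2.1}$$

*where*
$$k'=k+\langle\cdot,d-\delta\rangle,\qquad k''=k-N\langle\delta,\cdot\rangle,\qquad C_d=\prod_v\frac{G(d_v)}{G(\delta_v)^NG(\tau_v)} .$$

A general source is $GL(d)$-equivalent to such a direct sum, so (2.1) determines $I_{d,k}$. The entries of the determinant are integrals over the fixed group $U(\delta)$. The factor $I_{\tau,k''}$ is $1$ if $\tau=0$. If $Q$ is acyclic, it is obtained by the reflections of sec. 4.1.

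The proof combines two ideas known in type $\tilde A$. One is the generalised Schur decomposition used for products of random matrices, see [11]. The other is that the formula of [1] expresses the unitarity of a restriction map between spaces of entire functions [12].

### 2.1. Block triangular form

Let $\mathfrak p\subset\mathrm{Rep}(d)$ be the space of block upper triangular representations, with blocks of dimensions $\delta,\dots,\delta,\tau$. Let $x\in\mathcal D$ denote the block diagonal part of $X\in\mathfrak p$. Let $\mathcal D^\circ\subset\mathcal D$ be the dense Zariski open set where $x_1,\dots,x_N$ are pairwise non-isomorphic regular simples and $x_0\cong T$.

For $x\in\mathcal D^\circ$, Hom and Ext vanish between distinct blocks. This has two consequences.

* The map $GL(d)\times\mathcal D^\circ\to\mathrm{Rep}(d)$ is a submersion. Its image $\Omega$ is therefore Zariski open.
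* Every $X\in\mathfrak p$ with diagonal part $x$ equals $g\cdot x$ for a unipotent $g$.

We claim that, for an integrable $U(d)$-invariant function $f$,

$$\mathbb E_{\mathrm{Rep}(d)}f=\frac1{N!\,C_d}\ \mathbb E_{X\in\mathfrak p}\Big[f(X)\,|\Delta(x)|^2\Big]. \tag{2.2}$$

Consider the map $U(d)\times_{U(\delta)^N\times U(\tau)}\mathfrak p\to\mathrm{Rep}(d)$, $(U,X)\mapsto U\cdot X$. Its fibre over a representation is the set of flags of subrepresentations of dimensions $\delta,2\delta,\dots,N\delta$.

By (E1), a subrepresentation of $x\in\mathcal D^\circ$ of dimension $j\delta$ is regular. So it is the sum of some of $x_1,\dots,x_N$ and of a regular $T'\subset x_0$. The dimension of $T'$ is a multiple of $\delta$, and $x_0/T'$ is regular. Since $\tau$ is reduced, $T'=0$. The fibres over $\Omega$ thus have $N!$ points.

To compute the Jacobian at $(1,X)$, take $\xi$ strictly block lower triangular. The variation $\xi-\xi^\dagger$ of $U$ moves $X$ by $\partial_{X,X}\xi$ modulo $\mathfrak p$. If the blocks of $\xi$ are ordered by their distance to the diagonal, this map is triangular. Its diagonal terms are the maps $\partial_{x_i,x_j}$, with $x_i$ preceding $x_j$. The real Jacobian is therefore $|\Delta(x)|^2$.

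Finally, with the measure normalised by $d\xi$, the projective space $\mathbb P^{n-1}$ has volume $\pi^{n-1}/(n-1)!$. Fibring by projective spaces shows that our flag manifold has volume $\pi^D/C_d$, where $D$ is its complex dimension. Since $D=\dim\mathrm{Rep}(d)-\dim\mathfrak p$, the powers of $\pi$ cancel against the Gaussian normalisation. This proves (2.2).

### 2.2. Reproducing kernels

If $k\cdot\delta\neq0$ or $k\cdot\tau\ne0$, both sides of (2.1) vanish. Indeed, a scalar acting on one block fixes $a$, while $k'\cdot\delta=k\cdot\delta$ and $k''\cdot\tau=k\cdot\tau$. Assume then that both numbers are zero. The matrix exchanging two blocks of dimension $\delta$ has $\chi_k=(-1)^{k\cdot\delta}=1$.

For $f\in\mathcal F_{d,k}$, put $\varphi=\Delta\cdot f|_{\mathcal D}$. By (E3), $\varphi$ is antisymmetric in $x_1,\dots,x_N$. It has weight $k'$ in each of them, and weight $k''$ in $x_0$. Since $f(X)=f(x)$ on $\mathfrak p$, Eq. (2.2) gives
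$$\mathbb E|\varphi|^2=N!\,C_d\,\mathbb E|f|^2 .$$
Thus $f\mapsto\varphi$ is a multiple of an isometry from $\mathcal F_{d,k}$ into $\Lambda^N\mathcal F_{\delta,k'}\otimes\mathcal F_{\tau,k''}$.

It is onto. Given $\varphi$ in the latter space, define $f$ on $\Omega$ by
$$f(g\cdot x)=\chi_k(g)\varphi(x)/\Delta(x),\qquad x\in\mathcal D^\circ.$$
An isomorphism between two points of $\mathcal D^\circ$ is a block diagonal matrix times a permutation of the first $N$ blocks, so $f$ is well defined. It is holomorphic because $GL(d)\times\mathcal D^\circ\to\Omega$ is a submersion, and square integrable by (2.2). A locally square integrable holomorphic function extends across a proper analytic subset. Hence $f\in\mathcal F_{d,k}$.

Let $(\varphi_i)$ and $(\psi_l)$ be orthonormal bases of $\mathcal F_{\delta,k'}$ and $\mathcal F_{\tau,k''}$. We have shown that the functions
$$\sqrt{C_d}\ \det\big(\varphi_{i_r}(x_j)\big)_{1\le r,j\le N}\ \psi_l(x_0)\,/\,\Delta(x),\qquad i_1<\dots<i_N,$$
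are the restrictions of an orthonormal basis of $\mathcal F_{d,k}$. Eq. (1.2) and the Binet–Cauchy formula give (2.1). ∎

*Examples:*

• For one loop and $k=0$, one has $c(a,a')=a-a'$, $I_{\delta,0}=e^{a\bar b}$ and $C_d=G(N)$. This is the formula of [1]. For an oriented cycle with $N=\min d_v$ and $k=0$, the rank one integral is a monomial times $\sum_nz^n/\prod_v(n+d_v-N)!$. This is the series of [3], now with its constant.

• Take the star with four arrows pointing to the centre, of type $\tilde D_4$. Here $\delta=(2;1,1,1,1)$. Let $d=N\delta$ and $k=m\,(2;-1,-1,-1,-1)$ with $m\geq0$. Take as sources the $2N\times N$ matrices
$$A_1=\binom{\mathbf 1}{0},\quad A_2=\binom 0{\mathbf 1},\quad A_3=\binom{\mathbf 1}{\mathbf 1},\quad A_4=\binom{\mathbf 1}{\mathrm{diag}(a_i)},$$
and similarly for $B$. Then $c(a,a')=\pm(a-a')$, and $k'$ is $k$ with $m$ replaced by $r=m+N-1$.

In rank one, integrate the central $U(2)$ by (1.3) and expand the determinant by Binet–Cauchy. This gives $K_r/(2r+1)!$, where
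$$K_r(a,b)=\sum_{i+j+l=r}\frac{(a\bar b)^i\,[(1-a)(1-\bar b)]^j}{(i!\,j!\,l!)^2}.$$
In rank $N$, integrate the four outer groups by (1.3). Theorem 2 becomes

$$\int_{U(2N)}\!DU\,\frac{\prod_{j=1}^4\det(B_j^\dagger UA_j)^m}{(\det U)^{2m}}=\frac{G(2N)\,G(N+m)^4}{G(m)^4\,((2r+1)!)^N}\ \frac{\det K_r(a_i,b_j)}{\prod_{i<j}(a_i-a_j)(\bar b_i-\bar b_j)} . \tag{2.3}$$

As a check, take $m=0$. For $N=2$ the two factors on the right are $1/3$ and $3$. For $N=3$ they are $8/25$ and $25/8$.

## 3. Two dualities

Throughout this section $Q$ is acyclic, tame or not, and $\alpha$ is related to $k$ by (1.4).

### 3.1. A Gaussian integral

**Theorem 3.** *If $Q$ is acyclic, $\alpha\ge0$ and $\langle\alpha,d\rangle=0$, then*

$$I_{d,k}(A,B)=\prod_v\gamma(d_v,\alpha_v)\ \ \mathbb E_{V\in\mathrm{Rep}(\alpha)}\Big[c(V,A)\,\overline{c(V,B)}\Big]. \tag{3.1}$$

The derivation is in the spirit of the colour–flavour transformation [13]. We use Grassmann matrices $\phi_v,\phi'_v,\psi_e,\psi'_e$ of respective sizes $d_v\times\alpha_v$, $\alpha_v\times d_v$, $\alpha_{se}\times d_{te}$ and $d_{te}\times\alpha_{se}$. We ignore overall signs that depend only on the dimensions. Then $c(V,A)\overline{c(V,B)}$ is the Berezin integral of
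$$\exp\sum_e\mathrm{Tr}\Big[\psi_e(\phi_{te}V_e-A_e\phi_{se})+(V_e^\dagger\phi'_{te}-\phi'_{se}B_e^\dagger)\psi'_e\Big].$$
Averaging over $V$ turns the exponent into
$$\sum_v\mathrm{Tr}\,\phi'_v\Pi_v\phi_v-\sum_e\mathrm{Tr}\big(\psi_eA_e\phi_{se}+\phi'_{se}B_e^\dagger\psi'_e\big),\qquad\Pi_v=\sum_{te=v}\psi'_e\psi_e .$$

We treat the vertices one at a time, each after the heads of all arrows that leave it. Suppose that each vertex $w$ already treated has received a unitary matrix $U_w$, and that $\Pi_w$ now occurs only through the term
$$\mathrm{Tr}\,U_w^{-1}\Pi_w=-\sum_{te=w}\mathrm{Tr}\,\psi_eU_w^{-1}\psi'_e .$$
Let $v$ be the next vertex. For $se=v$, the integral over $\psi_e,\psi'_e$ is Gaussian and gives
$$(\det U_{te})^{-\alpha_v}\exp\mathrm{Tr}\,\phi'_vB_e^\dagger U_{te}A_e\phi_v .$$
The integral over $\phi_v,\phi'_v$ then gives $(\det X_v)^{\alpha_v}$, where $X_v=\Pi_v+\sum_{se=v}B_e^\dagger U_{te}A_e$. By (1.3),
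$$(\det X_v)^{\alpha_v}=\gamma(d_v,\alpha_v)^{-1}\int DU_v\,(\det U_v)^{\alpha_v}\,e^{\mathrm{Tr}\,U_v^{-1}X_v},$$
which continues the induction.

At the end, the exponent is that of (1.1), and the power of $\det U_v$ is $\alpha_v-\sum_{te=v}\alpha_{se}=-k_v$. This proves (3.1) up to an overall sign. Both sides are nonnegative at $A=B$ and are determined by their values there, so the sign can be taken to be $+$. ∎

*Remark:* Eq. (3.1) is a metric form of the spanning theorem of [9]. Up to a constant, Gaussian Schofield determinants resolve the identity of $\mathcal F_{d,k}$.

### 3.2. Reflections

The second duality is the effect on (1.1) of the reflection functors of [14]; compare [7]. Let $v$ be a sink. Put $n=d_v$ and $n'=(s_vd)_v$. Arrange the sources on the arrows into $v$ as $n\times(n+n')$ matrices $\mathbf A,\mathbf B$, and put $\mathbf U=\bigoplus_{te=v}U_{se}$. We integrate over $U_v$ by (1.3). There are three cases.

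(i) If $n=0$ or $k_v=0$, the vertex $v$ and its arrows can be erased.

(ii) Otherwise, if $k_v<0$, or if $\mathbf A$ or $\mathbf B$ has rank less than $n$, then $I_{d,k}(A,B)=0$.

(iii) Otherwise the integral over $U_v$ is $\gamma(n,k_v)\det(\mathbf A\mathbf U^\dagger\mathbf B^\dagger)^{k_v}$. Add $n'$ rows to $\mathbf A$ and $\mathbf B$ to obtain invertible matrices $g$ and $\tilde g$. Let $\mathbf A'$ and $\mathbf B'$ be the last $n'$ columns of $g^{-1}$ and $\tilde g^{-1}$. Jacobi's identity for the complementary minors of $g\mathbf U^\dagger\tilde g^\dagger$ and its inverse reads
$$\det(\mathbf A\mathbf U^\dagger\mathbf B^\dagger)=\det g\ \overline{\det\tilde g}\ (\det\mathbf U)^{-1}\det(\mathbf B'^\dagger\mathbf U\mathbf A').$$
Writing the power of the last factor as an integral over $U(n')$ gives

$$I_{d,k}(A,B)=\frac{\gamma(n,k_v)}{\gamma(n',k_v)}\,\big(\det g\ \overline{\det\tilde g}\big)^{k_v}\ I_{s_vd,\,\tilde k}(A',B'). \tag{3.2}$$

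On the right, the arrows at $v$ are reversed and carry the blocks of $\mathbf A',\mathbf B'$. The new weight is $\tilde k_v=-k_v$, and $\tilde k_w=k_w+k_v\,\#\{e:w\to v\}$ for $w\neq v$. By (1.4), this means that $\alpha$ becomes $s_v\alpha$.

Transposition gives the same three cases at a vertex with no incoming arrow, with $-k_v$ in place of $k_v$. Note that $k_v=(s_v\alpha)_v$ at a sink, while $-k_v=\alpha_v$ at a vertex with no incoming arrow.

## 4. Evaluation in the tame case

We now prove Theorem 1(a). All constants may depend on $Q$.

### 4.1. Reduction by reflections

Let $Q$ be acyclic and Dynkin or extended Dynkin. Call an integer vector *large* if $Q$ is extended Dynkin and the vector equals $N\delta+\tau$ with $N\ge1$ and $\tau$ reduced.

**Lemma 1.** *If $\beta$ is not large, some $\Phi^j\beta$ with $|j|=O(|\beta|)$ has an entry $\le0$.*

*Proof.* We may assume that all entries of $\beta$ are positive. The Dynkin case and the case of nonzero defect follow from (E4). If the defect is zero, the orbit of $\beta$ is periodic, and it suffices to find any $j$.

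We first find $X\in\mathrm{Rep}(\beta)$ and an indecomposable $M$ of nonzero defect with $\mathrm{Ext}(M,X)=\mathrm{Ext}(X,M)=0$.

* If $\beta$ is not regular, take $X$ with an orbit of maximal dimension. There is then no Ext between complementary summands of $X$. Take for $M$ a summand of nonzero defect.
* If $\beta$ is reduced, take $X=T$. By Bongartz [15], $T$ is a summand of a representation without self-extensions whose summands have dimension vectors spanning the whole lattice. One of these summands has nonzero defect.

Thus $\langle\dim M,\beta\rangle\ge0$ and $\langle\beta,\dim M\rangle\ge0$. With $\dim M=\pm\Phi^j\rho_v$, these two numbers are $\pm(\Phi^{-j}\beta)_v$ and $\mp(\Phi^{1-j}\beta)_v$. One of the two entries is therefore $\le0$. ∎

Suppose that $d$ or $\alpha$ is not large. Apply sec. 3.2 repeatedly, in Coxeter order, either always at sinks or always at vertices with no incoming arrow. A complete round applies $\Phi^{\pm1}$ to $d$ and $\alpha$. Case (iii) requires $d_v>0$ and $(s_vd)_v\ge0$. It also requires $(s_v\alpha)_v>0$ in the first procedure, and $\alpha_v>0$ in the second.

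By Lemma 1, one of the two procedures therefore reaches case (i) or (ii) within $O(|d|+|\alpha|)$ rounds. After an erasure the integral factorises over Dynkin quivers, and we start again. The entries of $\Phi^j$ are $O(1+|j|)$, so all dimensions and weights stay polynomially bounded.

It remains to control the size of the numbers. Choose integers $r_v$ with $r_{te}>r_{se}$ for all $e$. The action of $g_v=z^{r_v}$ shows that $I_{d,k}$ is a polynomial of degree at most $\sum r_vk_vd_v$ in $A$ and in $\bar B$.

Erase the vertices with $d_v=0$. Then either $I_{d,k}=0$ or Theorem 3 applies. Gaussian moments are integers, so in the latter case $I_{d,k}/\prod\gamma(d_v,\alpha_v)$ has integer coefficients. Also $|I_{d,k}|\le e^{|A||B|}$. The required value is thus a Gaussian integer divided by a known integer, both of polynomial bit length.

We compute it modulo primes $q\equiv3\pmod4$ that exceed all the factorial arguments encountered and do not divide the denominators of the sources. All the polynomials encountered are then $q$-integral. Cases (i)–(iii) remain valid over the field $\mathbb Z[i]/q$: a matrix of deficient rank lifts to one of deficient rank, and $g,\tilde g$ lift to matrices with determinant prime to $q$. Polynomially many primes of polynomial size suffice, and the Chinese remainder theorem gives the exact value.

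### 4.2. The dual determinant

Let $Q$ be acyclic and extended Dynkin, with both $d$ and $\alpha=m\delta+\sigma$ large, $\sigma$ being reduced. We may assume $\langle\alpha,d\rangle=0$. Then $\langle\delta,d\rangle=\langle\sigma,d\rangle=0$. We apply (2.2), in dimension $\alpha$, to the right side of (3.1).

For block triangular $V$ with diagonal blocks $x_1,\dots,x_m,x_0$,
$$c(V,A)=\pm\, c(x_0,A)\prod_{j=1}^mc(x_j,A),$$
with the same sign for $B$. Let $T$ lie in the dense orbit of $\mathrm{Rep}(\sigma)$. If $c(T,A)$ or $c(T,B)$ is zero, so is the integral.

Otherwise we use the fact that two polynomials of the same weight on $\mathrm{Rep}(\sigma)$ are proportional. It gives
$$c(x_0,A)\prod_jc(x_j,x_0)=f(x_0)\,c(T,A)\prod_jc(x_j,T),$$
and likewise for $B$. Here $f(T)=1$, and $f$ has weight $k^*=\langle\cdot,d\rangle-m\langle\delta,\cdot\rangle$. By (1.2), $\mathbb E|f|^2=1/I_{\sigma,k^*}(T,T)$.

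By (E3), $\prod_{i<j}c(x_i,x_j)$ is, up to sign, the determinant of the functions $\eta_i=y_0^iy_1^{m-1-i}$ at $x_1,\dots,x_m$. Andréief's identity now yields

$$I_{d,k}(A,B)=\frac{\prod_v\gamma(d_v,\alpha_v)}{C_\alpha}\ \frac{c(T,A)\overline{c(T,B)}}{I_{\sigma,k^*}(T,T)}\ \det_{0\le i,j<m}\ \mathbb E_{x\in\mathrm{Rep}(\delta)}\Big[\eta_i\bar\eta_j\,|c(x,T)|^2\,c(x,A)\overline{c(x,B)}\Big]. \tag{4.1}$$

Unlike (2.1), this requires no decomposition of the sources. Each ingredient is computed exactly in polynomial time.

* The representation $T$ is a direct sum of indecomposables from a fixed finite list. Each has a dense orbit, and so may be taken with rational entries. The integer $m$ and the multiplicities are found by enumeration, since there are boundedly many of them and the input is unary.
* The number $I_{\sigma,k^*}(T,T)$ is given by sec. 4.1, because $\sigma$ is not large.
* Each entry of the determinant is the Gaussian average of a polynomial of polynomial degree in a fixed number of variables. We expand it by interpolation and average it monomial by monomial.

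### 4.3. Oriented cycles

Let $Q$ be an oriented cycle. Choose an arrow $e$, with head $v$, and put $n=d_v$. Redirect $e$ to a new vertex $v'$ of dimension $n$, and add an arrow $v\to v'$ with both sources equal to $\mathbf 1$. The new quiver is acyclic of type $\tilde A$. Give $v'$ the weight $m\ge0$ and $v$ the weight $k_v-m$.

With $U_{v'}=WU_v$, the new integral is the old one with $W$ inserted on the arrow $e$ and integrated against $(\det W)^{-m}e^{\mathrm{Tr}\,W}DW$. If $f$ is a homogeneous polynomial of degree $r$, differentiating (1.3) at $X=\mathbf 1$ gives
$$\int DW\,(\det W)^{-m}e^{\mathrm{Tr}\,W}f(W)=\gamma(n,m)\big(f(\mathbf 1)\,m^r+\text{lower powers of }m\big).$$
Replace $A_e$ by $zA_e$. Interpolation of the new integral, first in $z$ and then in $m$, gives the exact coefficient of $z^r$ in the old one. This coefficient is at most $e^{|A||B|}(|A||B|)^r/r!$ in modulus, so polynomially many terms give the accuracy $2^{-p}$. This completes the proof of Theorem 1(a). ∎

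## 5. Wild quivers

The idea is to give both sources a large common background $S$. This confines $U$ to the stabiliser of $S$, and what is left is an integral for the local quiver of $S$, in the sense of [16]. Since a reduction may only use backgrounds of polynomial size, the limit has to be reached by extrapolation.

### 5.1. Stationary phase and extrapolation

Let $S,A,B\in\mathrm{Rep}(d)$, let $\theta$ be a weight, and let $n\ge2$ be an integer. Norms of matrices are Hilbert–Schmidt norms. Assume that:

1. $\sum_{te=v}S_eS_e^\dagger-\sum_{se=v}S_e^\dagger S_e=\theta_v\mathbf 1$ for all $v$;
2. $\mathrm{End}\,S=\ker\partial_{S,S}$ is stable under $\dagger$, and $|\partial_{S,S}\phi|\ge|\phi|/n$ for $\phi\perp\mathrm{End}\,S$;
3. $A$ and $B$ are orthogonal to the image of $\partial_{S,S}$;
4. $|d|,|S|,|A|,|B|\le n$.

Let $H$ be the unitary group of $\mathrm{End}\,S$, which is the stabiliser of $S$ in $U(d)$. For positive integers $\ell$, put
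$$\rho_\ell=e^{-\ell(A,S)-\ell(S,B)}\ \frac{I_{d,\ell^2\theta}(\ell S+A,\ell S+B)}{I_{d,\ell^2\theta}(\ell S,\ell S)} .$$

**Lemma 2.** *There is an absolute integer $C$ such that, for every integer $P\ge n$ and $L=Cn^8P^3$,*

$$\Big|\int_HDh\,e^{(h\cdot A,B)}-\sum_{j=1}^Pw_j\,\rho_{jL}\Big|\le4e^{n^2}2^{-P},\qquad w_j=\frac{(-1)^{P-j}j^P}{j!\,(P-j)!}. \tag{5.1}$$

*The denominators of these $\rho_{jL}$ are at least $e^{-\mathrm{poly}(P)}$.*

*Proof.* Let $\mathfrak m$ be the orthogonal complement of the Lie algebra of $H$ in that of $U(d)$. Its real dimension is $D\le n^2$. We write $\xi S=\partial_{S,S}\xi$ for the infinitesimal action, whose operator norm is at most $2|\xi|$. Assumption 1 says that
$$(\xi S,S)=\sum_v\theta_v\mathrm{Tr}\,\xi_v .$$
As $H$ is connected, it follows that $\chi_\theta=1$ on $H$.

*Geometry.* For $U\in U(d)$ put $\eta=|U\cdot S-S|=|\partial_{S,S}U|$. By assumption 2, $U$ is within $n\eta$ of some $\phi\in\mathrm{End}\,S$. The polar decomposition of $\phi$ in $\mathrm{End}\,S$ provides $h\in H$ which is a closest unitary to $\phi$. Hence $|U-h|\le2n\eta$, and the Riemannian distance $r(U)$ from $UH$ to $H$ in $U(d)/H$ satisfies
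$$r(U)\le\pi n\eta .$$

The geodesics issuing from $H$ are the curves $e^{t\xi}H$ with $\xi\in\mathfrak m$. The map $\xi\mapsto e^\xi H$ has the entire Jacobian
$$J(\xi)=\det\Big(\mathrm{pr}_{\mathfrak m}\circ\frac{1-e^{-\mathrm{ad}\,\xi}}{\mathrm{ad}\,\xi}\Big|_{\mathfrak m}\Big),$$
and $|J|\le1$ on $\mathfrak m$. Since the diameter is at most $\pi\sqrt n$, the volume $\mathcal V$ of $U(d)/H$ is at most $(2\pi\sqrt n)^D$.

The map is injective on $|\xi|\le c/n^2$, for a small absolute constant $c$. Indeed, the differential of $\xi\mapsto e^\xi\cdot S$ at $0$ is bounded below by $1/n$, and its second derivative is $O(n)$.

*The tail.* Normalise the numerator of $\rho_\ell$ as
$$Z_\ell=\mathcal V\,\ell^D\,e^{-\ell^2|S|^2-\ell(A,S)-\ell(S,B)}\,I_{d,\ell^2\theta}(\ell S+A,\ell S+B).$$
Let $Z^0_\ell$ be its value at $A=B=0$, so that $\rho_\ell=Z_\ell/Z^0_\ell$. After this normalisation, the real part of the exponent is at most
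$$-\tfrac12\ell^2\eta^2+2n\ell\eta+n^2\le-\tfrac14\ell^2\eta^2+5n^2 .$$
For $R\ge1$, the region $r(U)>R/\ell$ therefore contributes to $Z_\ell$ or $Z_\ell^0$ at most

$$(2\pi\sqrt n\,\ell)^{n^2}\exp\Big(5n^2-\frac{R^2}{4\pi^2n^2}\Big). \tag{5.2}$$

*The centre.* Put $\epsilon=1/\ell$, and suppose $\epsilon\le\epsilon_0=c/(n^2R^3)$. In the region $r(U)\le R/\ell$ write $U=e^{\epsilon\xi}h$. Its contribution to $Z_\ell$ is
$$\Xi(\epsilon)=\int_{\xi\in\mathfrak m,\,|\xi|\le R}d\xi\,J(\epsilon\xi)\int_HDh\ e^{E(\epsilon)},$$
where
$$E(\epsilon)=\frac{((e^{\epsilon\xi}-1-\epsilon\xi)S,S)}{\epsilon^2}+\frac{((e^{\epsilon\xi}-1)hA,S)+((e^{\epsilon\xi}-1)S,B)}{\epsilon}+(e^{\epsilon\xi}hA,B).$$
The term $-\epsilon\xi$ comes from the determinants. The function $E$ is entire in $\epsilon$. Since $H$ preserves the image of $\partial_{S,S}$, assumption 3 gives
$$E(0)=-\tfrac12|\xi S|^2+(hA,B).$$

For complex $|\epsilon|\le\epsilon_0$ we have
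$$|E(\epsilon)-E(0)|+|\log J(\epsilon\xi)|=O(|\epsilon|n^2R^3)\le\tfrac14,$$
provided $c$ is small enough; we take $1/c$ to be an integer. Let $\Xi^0$ be $\Xi$ at $A=B=0$. Then $|\Xi^0(\epsilon)/\Xi^0(0)-1|<0.3$ on this disc. Hence $F=\Xi/\Xi^0$ is holomorphic there, with
$$|F|\le2e^{n^2},\qquad F(0)=\int_HDh\,e^{(h\cdot A,B)} .$$
Integrating over a cube of side $n^{-2}$ also gives $\Xi^0(0)\ge e^{-1/2}n^{-2D}$.

*Extrapolation.* Take $R=C_1n^2P$ and $L=12/\epsilon_0$. For $L\le\ell\le PL$, the logarithm of (5.2) is at most $n^2\big(O(\log C_1P)-C_1^2P^2/40\big)$. If $C_1$ is a large enough absolute integer, (5.2) is therefore below $12^{-P}e^{-n^2}\Xi^0(0)/10$. This gives the lower bound on the denominators, and
$$|\rho_\ell-F(1/\ell)|\le12^{-P}.$$
By Cauchy's estimates, $F(1/\ell)$ differs from the Taylor polynomial of $F$ of degree $P-1$ by at most $3e^{n^2}12^{-P}$. The finite difference identities give
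$$\sum_jw_jj^{-r}=\delta_{r0}\quad(0\le r<P),\qquad\sum_j|w_j|\le(2e)^P .$$
Since $2e/12<1/2$, Eq. (5.1) follows. ∎

All the integrals in (5.1), and their derivatives in the sources, are bounded by $e^{\mathrm{poly}(P)}$. It is therefore enough to know the sources and the integrals to polynomially many digits. If $\theta$ is fixed, the weights $\ell^2\theta$ have polynomial size. So Lemma 2 reduces the evaluation of the integral over $H$ to $\mathrm{EVAL}(Q)$ in polynomial time.

### 5.2. From a wild quiver to two loops

Let $Q$ be connected and neither Dynkin nor extended Dynkin. It contains an extended Dynkin subquiver $Q'$, not necessarily full, and a further arrow $e$ with at least one end in $Q'$. Setting all other dimensions and sources to zero, we may assume that $Q$ consists of $Q'$ and $e$. By transposition, we may assume that $v=te$ lies in $Q'$. Let $\delta$ and $\omega=-\langle\delta,\cdot\rangle$ refer to $Q'$.

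A representation $S$ is *$\theta$-stable* if $\theta\cdot\dim S=0$ and $\theta\cdot\beta>0$ for the dimension $\beta$ of each nonzero proper subrepresentation. We construct a stable $S$ whose dimension $\alpha$ satisfies $\langle\alpha,\alpha\rangle\le-1$.

• Suppose $se\in Q'$. Take a regular simple representation of $Q'$ of dimension $\delta$, and put $S_e=0$. It is $\omega$-stable by (E1), and $\langle\alpha,\alpha\rangle=-\delta_{se}\delta_v$.

• Suppose $w=se\notin Q'$. On $Q'$ take $x_1\oplus x_2$, the sum of two non-isomorphic regular simples of dimension $\delta$. Put $\mathbb C$ at $w$, and let $S_e$ be a vector with nonzero components in both summands. Then $\langle\alpha,\alpha\rangle=1-2\delta_v$. Take
$$\theta\cdot\beta=(2\delta_v+1)\,\omega\cdot\beta+\beta_v-2\delta_v\beta_w .$$
If the part on $Q'$ of a nonzero proper subrepresentation is not regular, then $\omega\cdot\beta\ge1$, so $\theta\cdot\beta>0$. If it is regular, it is $0$, $x_1$, $x_2$ or $x_1\oplus x_2$. Properness then forces $\beta_w=0$, and $\theta\cdot\beta=\beta_v>0$.

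By King's theorem [17, Prop. 6.5], a $\theta$-stable representation is isomorphic to one that satisfies assumption 1. Stability also gives $\mathrm{End}\,S=\mathbb C$. Hence the cokernel of $\partial_{S,S}$ has dimension $1-\langle\alpha,\alpha\rangle\ge2$. Choose orthonormal $E_1,E_2\in\mathrm{Rep}(\alpha)$ orthogonal to the image of $\partial_{S,S}$.

These conditions on $(S,E_1,E_2)$ are semialgebraic over $\mathbb Q$, so they have a solution with algebraic entries. We fix one, depending on $Q$ only. Its digits are computable in polynomial time.

Given $N\times N$ matrices $A_1,A_2,B_1,B_2$, apply Lemma 2 in dimension $N\alpha$ to
$$S\otimes\mathbf 1_N,\qquad A=E_1\otimes A_1+E_2\otimes A_2,\qquad B=E_1\otimes B_1+E_2\otimes B_2 .$$
The map $\partial$ of the background is $\partial_{S,S}\otimes\mathrm{id}$. Its kernel is $\mathbf 1\otimes\mathrm{Mat}_N$, and its nonzero singular values do not depend on $N$. Assumptions 1–4 thus hold with $n$ of polynomial size, and $H=U(N)$. We conclude that $\mathrm{EVAL}(Q)$ computes, to any prescribed accuracy,

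$$\int_{U(N)}DU\,\exp\mathrm{Tr}\big(UA_1U^\dagger B_1^\dagger+UA_2U^\dagger B_2^\dagger\big). \tag{5.3}$$

### 5.3. From two loops to the permanent

Apply Lemma 2 again, now to the quiver with two loops, with $\theta=0$ and
$$S=(\mathrm{diag}(1,\dots,N),\,0),\qquad A=(0,\Gamma),\qquad B=(0,\mathbf J).$$
Here $\Gamma$ is arbitrary and all entries of $\mathbf J$ are $1$. The algebra $\mathrm{End}\,S$ consists of the diagonal matrices. The nonzero singular values of $\partial_{S,S}$ are at least $1$, and its image lies in the first loop. So (5.3) computes
$$Z(\Gamma)=\int_{U(1)^N}Dt\ \exp\sum_{i,j}\Gamma_{ij}\frac{t_i}{t_j}=\sum_f\prod_{i,j}\frac{\Gamma_{ij}^{f_{ij}}}{f_{ij}!}.$$
The sum runs over the nonnegative integer flows $f$ that are conserved at every vertex.

Let $M$ be an $r\times r$ matrix with entries $0$ and $1$. Take $r$ disjoint directed paths, each with $b=2r^2+2$ edges. Add an edge from the end of path $i$ to the beginning of path $j$ whenever $M_{ij}=1$. Let $\Gamma$ be the adjacency matrix of this graph. The coefficient of $z^{r(b+1)}$ in $Z(z\Gamma)$ is

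$$\sum_F\ \prod_{i,j}\frac{M_{ij}^{F_{ij}}}{F_{ij}!}\ \prod_i\frac1{(n_i!)^b}. \tag{5.4}$$

Here $F$ runs over the nonnegative integer matrices with total sum $r$ whose $i$-th row and $i$-th column have the same sum $n_i$, for each $i$.

The terms with all $n_i=1$ add up to $\mathrm{per}\,M$. Every other term has some $n_i\ge2$, so together they contribute at most $2^{-b}r^{2r}/r!\le1/4$.

The coefficient of $z^s$ in $Z(z\Gamma)$ is at most $(\sum_{i,j}\Gamma_{ij})^s/s!$. Hence (5.4) is obtained to within $1/8$ by a discrete Fourier transform from the values of $Z(z\Gamma)$ at polynomially many roots of unity. Rounding gives $\mathrm{per}\,M$, whose computation is #P-hard [18]. This proves Theorem 1(b). ∎

*Remark:* The integral (5.3) remains #P-hard when its four matrices are Hermitian, in which case the integrand is positive. Write $A_j=A'_j+zA''_j$ and $B_j^\dagger=B'_j+zB''_j$ with Hermitian $A'_j,A''_j,B'_j,B''_j$, so that the given sources correspond to $z=i$. The integral is entire in $z$ and bounded by $e^{\mathrm{poly}}$ on $|z|\le4$. Lagrange interpolation at $K$ equally spaced points of $[-1,1]$ has coefficients $e^{O(K)}$, and recovers the value at $z=i$ with error $e^{\mathrm{poly}}2^{-K}$.

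## 6. Summary of results

For the star with $r$ arrows pointing to the centre, Eq. (1.3) shows that a nonzero integral (1.1) is an explicit constant times
$$\int_{U(n)}DU\,(\det U)^{-m_0}\prod_{j=1}^r\det(B_j^\dagger UA_j)^{m_j},\qquad m_1,\dots,m_r\ge0.$$
We refer to this as the average of $r$ minors. The classification reads as follows.

| Graph | Example | Exact expression | $\mathrm{EVAL}(Q)$ |
|---|---|---|---|
| $A$, $D$, $E$ | at most three minors | product, from (3.2) | polynomial time |
| $\tilde A$ | the integrals of [1,2,3] | determinant (2.1), or product from (3.2) | polynomial time |
| $\tilde D$, $\tilde E$ | four minors, Eq. (2.3) | determinant (2.1), or product from (3.2) | polynomial time |
| all others | five minors; Eq. (5.3) | Gaussian integral (3.1) if acyclic | #P-hard |

Unless #P functions can be computed in polynomial time, no efficiently computable formula valid for all dimensions, weights and sources exists beyond the first three rows.

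Theorem 1(b) concerns evaluation to many digits. It does not exclude a good description of the large $N$ limit of $\log I_{d,k}$ for wild quivers. That limit, and the large $N$ limit of the determinants of types $\tilde D$ and $\tilde E$, have not been studied here.
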